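# The consistency bound for moment generating function tests of multinormality is exact up to dimension four, and can be strict beyond

Claude

*Autonomous unpublished manuscript*

**Abstract.** Henze and Jiménez-Gamero test for $d$-variate normality with a weighted $L^2$-statistic $T_n$ built on the empirical moment generating function. They prove that $\liminf T_n/n\ge\Delta$ almost surely, where $\Delta$ is the population distance. We determine how far this bound can be improved. The data are i.i.d. and absolutely continuous with finite second moments, and the weight is any spherically symmetric function that makes the normal moment generating function square integrable. For $d\le4$ the bound is always an equality. For $d\ge6$, every weight admits alternatives with arbitrarily small $\Delta$ and $T_n/n\to\infty$ almost surely. For $d=5$ the answer depends on the weight, and the Gaussian weights of the original test admit such alternatives. Convergence in probability of $T_n/n$ to $\Delta$ holds for all distributions only if $d=1$. Under a condition that makes the asymptotic variance finite, we give a necessary and sufficient condition for asymptotic normality with that variance. In the sense of convergence in probability, the dimension thresholds carry over to GARCH residuals under standard regularity conditions.

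AMS 2000 classification numbers: 62H15, 62G20, 60F15.

## 1 Introduction

Tests for normality based on the empirical moment generating function have been studied by Zghoul (2010), Henze and Jiménez-Gamero (2019), Henze et al. (2019), Henze and Koch (2020), and Henze and Visagie (2020). They are modelled on the BHEP tests, which use the empirical characteristic function and have a much more complete theory. Under an alternative with finite second moments, the BHEP statistic divided by $n$ converges almost surely to a distance from normality (Baringhaus and Henze, 1988). With finite fourth moments it is asymptotically normal (Gürtler, 2000), and the spectrum of its null limit has recently been found (Ebner et al., 2026).

For the moment generating function statistics under fixed alternatives, the survey of Ebner and Henze (2020, Sections 2.2–2.4) records only lower bounds, and we know of no later matching upper bound. A lower bound suffices for consistency. It does not justify reading the statistic as an estimate of a distance, as the confidence intervals and power approximations of Baringhaus et al. (2017) require. This paper has two aims: to decide when the lower bound of Henze and Jiménez-Gamero is exact, and to find out when their statistic is asymptotically normal.

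Let $X,X_1,X_2,\ldots$ be i.i.d. random vectors in $\mathbb R^d$ with an absolutely continuous distribution and finite second moments. With the sample mean $\overline X_n$ and the sample covariance matrix $S_n$ (divisor $n$), put

$$
Y_{n,j}=S_n^{-1/2}(X_j-\overline X_n),\qquad M_n(t)=\frac1n\sum_{j=1}^n e^{t^\top Y_{n,j}},\qquad m(t)=e^{\|t\|^2/2}.
$$

Throughout, a *weight* is a spherically symmetric probability density $w$ on $\mathbb R^d$ with $\int m^2w\,dt<\infty$. We study

$$
T_n=n\int (M_n(t)-m(t))^2\,w(t)\,dt .
$$

Up to a constant factor, the statistic of Henze and Jiménez-Gamero corresponds to

$$
w_\beta(t)=(\beta/\pi)^{d/2}\exp(-\beta\|t\|^2),\qquad \beta>1 .
$$

Spherical symmetry of $w$ makes $T_n$ affine invariant. We therefore always take $X$ to be *standardized*, that is, $\mathbb EX=0$ and $\mathbb EXX^\top=\mathrm I_d$. Let

$$
M(t)=\mathbb E e^{t^\top X},\qquad \Delta=\int (M(t)-m(t))^2\,w(t)\,dt\in[0,\infty].
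$$

For $w=w_\beta$ and everywhere finite $M$, Theorem 4.1 of Henze and Jiménez-Gamero (2019) states that

$$
\liminf_{n\to\infty}\frac{T_n}{n}\ge\Delta\quad\text{almost surely}. \tag{1.1}
$$

The analogy with the BHEP tests suggests that $T_n/n$ converges to $\Delta$. The table shows what is true. Each entry says whether the assertion holds for all distributions of $X$.

| | $d=1$ | $d=2,3,4$ | $d=5$ | $d\ge6$ |
|---|---|---|---|---|
| $T_n/n\to\Delta$ in probability | every weight | no weight | no weight | no weight |
| equality in (1.1) | every weight | every weight | some weights, but no $w_\beta$ | no weight |

For $w_\beta$ and $d\ge5$, an explicit scale mixture of normal laws has $\Delta<\infty$ and $T_n/n\to\infty$. The divergence can be faster than any given power of $\log n$ with exponent below $d/2-2$, and this exponent is best possible.

Section 2 reduces the problem to the diagonal of a $V$-statistic. Section 3 proves the positive results by a partition argument from convex geometry, and Section 4 constructs the examples. Section 5 treats asymptotic normality, Section 6 deals with GARCH residuals, and Section 7 concludes. The letters $c,C$ denote positive constants that may change from line to line.

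## 2 The influence of the largest observations

Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_w$ for the inner product and the norm of $\mathbb H=L^2(\mathbb R^d,w(t)dt)$. Put

$$
e_x(t)=e^{t^\top x},\qquad \Lambda(z)=\int e^{t^\top z}w(t)\,dt,\qquad \psi(x)=\log\|e_x\|_w=f(\|x\|).
$$

Then

$$
\langle e_x,e_y\rangle=\Lambda(x+y)=\exp\Big\{2\psi\Big(\frac{x+y}{2}\Big)\Big\}. \tag{2.1}
$$

For $w=w_\beta$ we have $f(r)=r^2/(2\beta)$. In general, $2\psi(x/2)$ is the cumulant generating function of a symmetric density. Hence $\psi$ is smooth and convex, $f(0)=0$, and $f'>0$ on $(0,\infty)$. Together with $2t^\top x\le\|t\|^2+\|x\|^2$, this gives

$$
cr-C\le f(r)\le r^2/2+C,\qquad f'(r)\le C(1+r). \tag{2.2}
$$

The last bound is a special case of a general fact. If $F$ is smooth and convex with $0\le F(x)\le C(1+\|x\|^2)$, then

$$
\|\nabla F(x)\|\le C(1+\|x\|). \tag{2.3}
$$

To see this, move from $x$ a distance $1+\|x\|$ in the direction of the gradient and use convexity.

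Finally, let

$$
\xi=\|e_X\|_w,\qquad \xi_j=\|e_{X_j}\|_w,\qquad D_n=\frac1{n^2}\sum_{j=1}^n\xi_j^2 .
$$

**Theorem 2.1.** *Let $w$ be any weight.*

*a) If $\Delta=\infty$, then $T_n/n\to\infty$ almost surely.*

*b) If $\Delta<\infty$, then almost surely*

$$
T_n/n=\Delta+(1+o(1))D_n+o(1). \tag{2.4}
$$

*c) Let $\Delta<\infty$. Then $T_n/n\to\Delta$ almost surely if and only if $\mathbb E\xi<\infty$. Convergence in probability holds if and only if $u\,\mathbb P(\xi>u)\to0$ as $u\to\infty$.*

**Remark 2.2.** In particular, (1.1) holds without any finiteness assumption on $M$. Given b), part c) is a classical law of large numbers for the diagonal of a $V$-statistic; compare Giné and Zinn (1992). The main question, taken up in the next two sections, is which tails of $\xi$ are compatible with $\Delta<\infty$.

**Proof of Theorem 2.1.** a) Almost surely, $\overline X_n\to0$ and $S_n\to \mathrm I_d$, so the empirical distribution of the $Y_{n,j}$ converges weakly to the law of $X$. On this event $\liminf M_n(t)\ge M(t)$ for every $t$. Since $m\in\mathbb H$ and $M\notin\mathbb H$, Fatou's lemma yields $\|M_n-m\|_w\to\infty$.

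b) By Tonelli's theorem, $\mathbb E\Lambda(X_1+X_2)=\|M\|_w^2<\infty$. From (2.1), (2.2) and Fubini's theorem we get $\mathbb Ee^{c\|X\|}<\infty$. Thus $\max_{j\le n}\|X_j\|=O(\log n)$ almost surely. By the law of the iterated logarithm, $\overline X_n$ and $S_n-\mathrm I_d$ are $o(n^{-1/3})$. Therefore

$$
(\log n)\max_{j\le n}\|Y_{n,j}-X_j\|\to0\quad\text{almost surely}. \tag{2.5}
$$

Both $\log\Lambda$ and $x\mapsto\log\langle e_x,m\rangle$ are smooth, convex, nonnegative and of at most quadratic growth. By (2.3) and (2.5), the ratios

$$
\frac{\Lambda(Y_{n,i}+Y_{n,j})}{\Lambda(X_i+X_j)}\qquad\text{and}\qquad\frac{\langle e_{Y_{n,j}},m\rangle}{\langle e_{X_j},m\rangle}
$$

tend to one, uniformly in $i,j\le n$. All terms are positive, so $\langle M_n,m\rangle\to\langle M,m\rangle$ and

$$
\|M_n\|_w^2=(1+o(1))\Big(\frac1{n^2}\sum_{i\ne j}\Lambda(X_i+X_j)+D_n\Big).
$$

A $U$-statistic with an integrable kernel converges almost surely to its mean (Hoeffding, 1961). Hence the first term in the bracket tends to $\|M\|_w^2$, and (2.4) follows.

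c) If $\mathbb E\xi<\infty$, then $D_n\le(n^{-1}\max_{j\le n}\xi_j)(n^{-1}\sum_{j\le n}\xi_j)\to0$ almost surely. If $\mathbb E\xi=\infty$, then almost surely $\xi_n>n$ infinitely often, and $D_n>1$ for these $n$.

For convergence in probability, note that

$$
\mathbb E\min(D_n,1)\le n\,\mathbb E\min(\xi^2/n^2,1)=\frac2n\int_0^nu\,\mathbb P(\xi>u)\,du . \tag{2.6}
$$

So the tail condition is sufficient. Conversely, $\mathbb P(D_n>1)\to0$ implies $\mathbb P(\max_{j\le n}\xi_j>n)\to0$, and hence $n\,\mathbb P(\xi>n)\to0$. ∎

## 3 Exactness in low dimensions

In low dimensions, finiteness of $\Delta$ already controls $D_n$.

**Theorem 3.1.** *Suppose that $\Delta<\infty$.*

*a) If $d=1$, then $T_n/n\to\Delta$ in probability for every weight.*

*b) Let $d\le4$ and let $w$ be any weight, or let $d=5$ and let $w$ be the uniform density on the unit ball. Then*

$$
\liminf_{n\to\infty}T_n/n=\Delta\quad\text{almost surely}.
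$$

*c) If $d\ge4$ and $w=w_\beta$, then*

$$
\liminf_{n\to\infty}\frac{T_n/n-\Delta}{(\log n)^{d/2-2}}=0\quad\text{almost surely}.
$$

The proof splits $B(R)=\{x:\|x\|\le R\}$ into few cells, on each of which the functions $e_x$ point in roughly the same direction in $\mathbb H$. The cells are obtained by discretizing position plus gradient. This device is borrowed from the polytope approximation of convex bodies by Dudley (1974) and Bronshtein and Ivanov (1975).

**Lemma 3.2.** *For each $R>0$, the ball $B(R)$ has a partition into at most*

$$
J(R)=C(1+Rf'(R))^{d/2}
$$

*Borel cells such that any two points $x,y$ of the same cell satisfy*

$$
x^\top y\ge0,\qquad \langle e_x,e_y\rangle\ge c\,\|e_x\|_w\|e_y\|_w . \tag{3.1}
$$

*If $d=5$ and $w$ is uniform on the unit ball, one may take $J(R)=C(1+R)^2$. The constants do not depend on $R$.*

**Proof.** The first inequality in (3.1) is obtained by intersecting the cells with the orthants, at the cost of a factor $2^d$. It remains to arrange the second.

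Put $G=f'(R)$ and $\Phi(x)=x/R+\nabla\psi(x)/G$. Then $\Phi$ maps $B(R)$ into $B(2)$. Split $B(2)$ into at most $C(1+RG)^{d/2}$ Borel sets of diameter at most $2(RG)^{-1/2}$, and take their preimages as cells. For $x,y$ in one cell, the inequality $\|a+b\|^2\ge4a^\top b$ gives

$$
(x-y)^\top(\nabla\psi(x)-\nabla\psi(y))\le\frac{RG}{4}\|\Phi(x)-\Phi(y)\|^2\le1 .
$$

Adding the tangent inequalities for $\psi$ at $x$ and at $y$, we obtain

$$
2\psi\Big(\frac{x+y}2\Big)\ge\psi(x)+\psi(y)-\frac12 .
$$

In view of (2.1), this is the required bound.

Now let $d=5$ and let $w$ be uniform on the unit ball. Then

$$
\Lambda(z)=C\int_{-1}^1e^{s\|z\|}(1-s^2)^2\,ds,
$$

which lies between constant multiples of $e^{\|z\|}(1+\|z\|)^{-3}$. Take $B(1)$ as one cell. For $k\ge1$, split the unit sphere of $\mathbb R^5$ into at most $C4^k$ sets of diameter at most $2^{-k/2}$, and split the shell $\{2^{k-1}<\|x\|\le2^k\}$ accordingly. Within one such cell,

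$$
(\|x\|+\|y\|)^2-\|x+y\|^2=\|x\|\,\|y\|\,\Big\|\frac{x}{\|x\|}-\frac{y}{\|y\|}\Big\|^2\le2^k .
$$

Hence $\|x+y\|\ge\|x\|+\|y\|-1$. The polynomial factors in $\Lambda(x+y)$, $\Lambda(2x)$ and $\Lambda(2y)$ are all of order $2^{-3k}$, so the second inequality in (3.1) follows. At most $C(1+R)^2$ cells meet $B(R)$. ∎

**Lemma 3.3.** *If $\Delta<\infty$, then, with $J(R)$ as in Lemma 3.2,*

$$
\mathbb E\min(\xi,e^{f(R)})=o\big(J(R)^{1/2}\big)\qquad\text{as }R\to\infty .
$$

**Proof.** For $r>0$ let

$$
F_r(t)=\mathbb E\big[(1+e^{t^\top X})\mathbf 1\{\|X\|>r\}\big].
$$

Since $F_r\le1+M\in\mathbb H$, dominated convergence gives $\|F_r\|_w\to0$ as $r\to\infty$.

Let $X'=\min(1,R/\|X\|)X$ be the projection of $X$ onto $B(R)$, and define $X_1',X_2'$ likewise. Then $\|e_{X'}\|_w=\min(\xi,e^{f(R)})$, and $e_{X'}\le1+e_X$ pointwise. For the cells $A_i$ of Lemma 3.2 put

$$
a_i=\mathbb E\big[\|e_{X'}\|_w\mathbf 1\{\|X\|>r,\ X'\in A_i\}\big].
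$$

All inner products $\langle e_x,e_y\rangle$ are positive, so pairs from different cells may be discarded:

$$
\|F_r\|_w^2\ge\mathbb E\big[\langle e_{X_1'},e_{X_2'}\rangle\mathbf 1\{\|X_1\|>r,\|X_2\|>r\}\big]\ge c\sum_ia_i^2\ge\frac{c}{J(R)}\Big(\sum_ia_i\Big)^2 .
$$

Consequently,

$$
\mathbb E\min(\xi,e^{f(R)})\le e^{f(r)}+CJ(R)^{1/2}\|F_r\|_w .
$$

Divide by $J(R)^{1/2}$, let $R\to\infty$, and then let $r\to\infty$. ∎

**Proof of Theorem 3.1.** a) For $x>R$ we have $e_R\le1+e_x$. Hence $e^{f(R)}\mathbb P(X>R)\le\|F_R\|_w\to0$, and the left tail is treated in the same way. Thus $u\,\mathbb P(\xi>u)\to0$, and Theorem 2.1 c) applies.

b) For $z>0$, comparison with an integral gives $\sum_{n\ge1}\min(z^2/n^2,1)\le2z$. Arguing as in (2.6), we get for all $\lambda,u\ge1$

$$
\sum_{n\le u}\frac1n\,\mathbb E\min\Big(\frac{D_n}{\lambda^2},1\Big)\le\mathbb E\sum_{n\le u}\min\Big(\frac{\xi^2}{\lambda^2n^2},1\Big)\le\frac2\lambda\,\mathbb E\min(\xi,\lambda u). \tag{3.2}
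$$

There is a sequence $R_k\to\infty$ with $R_kf'(R_k)\le3f(R_k)$. Otherwise $f$ would grow at least cubically, contrary to (2.2). If $d\le4$, it follows that $J(R_k)^{1/2}=O(f(R_k))$. The same holds for the uniform weight in dimension five, because $R=O(f(R))$.

Take $\lambda=1$ and $u=u_k=e^{f(R_k)}$ in (3.2). By Lemma 3.3, the right-hand side is $o(\log u_k)$. Hence $\liminf_n\mathbb E\min(D_n,1)=0$. Fatou's lemma yields $\liminf D_n=0$ almost surely, and (2.4) completes the proof.

c) Here $Rf'(R)=2f(R)$, so Lemma 3.3 reads $\mathbb E\min(\xi,u)=o((\log u)^{d/4})$. With $\lambda=(\log u)^{d/4-1}$, the right-hand side of (3.2) is $o(\log u)$. The sum of $1/n$ over $\sqrt u\le n\le u$ is asymptotic to $\frac12\log u$. We can therefore choose $n(u)$ in this range with $\mathbb E\min(D_{n(u)}/\lambda^2,1)\to0$. Since $\lambda^2\le(2\log n(u))^{d/2-2}$, the assertion follows from Fatou's lemma and (2.4). ∎

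## 4 Counterexamples in higher dimensions

We begin with an explicit family for the original statistic.

**Theorem 4.1.** *Let $w=w_\beta$ and $a>d/4$. Let $V\sim\mathrm{Beta}(a,a/(\beta-1))$ and $N\sim\mathrm N_d(0,\mathrm I_d)$ be independent, and put*

$$
X=\sqrt{\beta(1-V)}\,N .
$$

*Then $X$ is standardized, $M$ is finite on $\mathbb R^d$, and $\Delta<\infty$. Moreover:*

*a) $T_n/n\to\Delta$ almost surely if and only if $a>d/2$.*

*b) If $a<d/2-1$, then for every $\kappa<d-2-2a$,*

$$
\frac{T_n}{n(\log n)^{\kappa}}\to\infty\quad\text{almost surely}.
$$

**Remark 4.2.** The interval $d/4<a<d/2-1$ is nonempty exactly when $d\ge5$. As $a\downarrow d/4$, the bound on $\kappa$ tends to $d/2-2$, so the exponent in Theorem 3.1 c) cannot be lowered. Part a) shows that, for $w_\beta$, almost sure convergence can fail in every dimension.

The next result covers arbitrary weights and alternatives with arbitrarily small $\Delta$.

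**Theorem 4.3.** *Let $\delta>0$. In each of the following cases there is a standardized, spherically symmetric, absolutely continuous $X$ that has $\Delta<\delta$ and the stated property.*

*a) If $d\ge6$ and $w$ is any weight, or if $d=5$ and $w=w_\beta$: $T_n/n\to\infty$ almost surely.*

*b) If $d\ge2$ and $w$ is any weight: $T_{n_k}/n_k\to\infty$ in probability along some deterministic sequence $n_k\to\infty$.*

The proofs use two lemmas.

**Lemma 4.4.** *Suppose that $\mathbb P(\xi>u)\ge c(\log u)^\gamma/u$ for some $\gamma>0$ and all large $u$. Then $D_n/(\log n)^\kappa\to\infty$ almost surely for every $\kappa<2\gamma$.*

**Proof.** Choose $\gamma'>0$ with $\kappa/2<\gamma'<\gamma$. For large $k$,

$$
\mathbb P\Big(\max_{j\le2^k}\xi_j\le2^kk^{\gamma'}\Big)\le\exp(-ck^{\gamma-\gamma'}),
$$

and these bounds are summable. Almost surely, for all large $k$ and $2^k\le n<2^{k+1}$, we thus have $D_n\ge k^{2\gamma'}/4$. ∎

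**Lemma 4.5.** *Let $d\ge2$, and let $U$ be uniform on the unit sphere. For every weight and every $r\ge0$,*

$$
\|\mathbb E\,e_{rU}\|_w\le Ce^{f(r)}(1+f(r))^{-(d-1)/4}.
$$

**Proof.** The angle $\vartheta\in[0,\pi]$ between two independent copies of $U$ has a density proportional to $\sin^{d-2}\vartheta$. By (2.1), the squared norm equals $\mathbb E\exp\{2f(r\cos(\vartheta/2))\}$. Convexity and $f(0)=0$ give

$$
f(r\cos(\vartheta/2))\le f(r)\cos(\vartheta/2)\le f(r)(1-\vartheta^2/\pi^2).
$$

The squared norm is therefore at most

$$
Ce^{2f(r)}\int_0^\pi e^{-2f(r)\vartheta^2/\pi^2}\vartheta^{d-2}\,d\vartheta\le Ce^{2f(r)}(1+f(r))^{-(d-1)/2}.\qquad∎
$$

**Proof of Theorem 4.1.** Since $\mathbb E(1-V)=1/\beta$, the vector $X$ is standardized. Its moment generating function $M(t)=\mathbb E\exp\{\beta(1-V)\|t\|^2/2\}$ is finite. With independent copies $V_1,V_2$ of $V$,

$$
\|M\|_w^2=\mathbb E\Big(\frac{V_1+V_2}{2}\Big)^{-d/2}\le\big(\mathbb EV^{-d/4}\big)^2<\infty .
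$$

Moreover, $\log\xi=(1-V)\|N\|^2/2$, so that $\mathbb E\xi=\mathbb EV^{-d/2}$. Part a) follows from Theorem 2.1 c).

For $s\ge2$ we have $(1-1/s)(s+2)\ge s$. Since $\|N\|^2/2$ has a gamma distribution with shape $d/2$,

$$
\mathbb P(\log\xi>s)\ge\mathbb P(V\le1/s)\,\mathbb P(\|N\|^2/2>s+2)\ge c\,s^{d/2-1-a}e^{-s}. \tag{4.1}
$$

Part b) follows from Lemma 4.4 and (2.4). ∎

**Proof of Theorem 4.3.** *Step 1: standardization.* Let $Z$ be unbounded, spherically symmetric and absolutely continuous, with moment generating function $M_Z\in\mathbb H$. Replace $Z$ by its conditional version given $\|Z\|^2>d$. This preserves the listed properties and multiplies the far tail by a constant. Now $\tau=\mathbb E\|Z\|^2/d$ lies in $(1,\infty)$.

For $0<\epsilon<1/\tau$, let $X$ have the distribution

$$
(1-\epsilon)\,\mathrm N_d(0,v\mathrm I_d)+\epsilon\,\mathbb P^Z,\qquad v=\frac{1-\epsilon\tau}{1-\epsilon}\in(0,1). \tag{4.2}
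$$

Then $X$ is standardized, and $M=(1-\epsilon)m^v+\epsilon M_Z$. By dominated convergence, $M\to m$ in $\mathbb H$ as $\epsilon\to0$. Fix $\epsilon$ with $\Delta<\delta$. Since $\mathbb P(\xi>u)\ge\epsilon\,\mathbb P(\|e_Z\|_w>u)$, it remains to find vectors $Z$ with suitable tails.

*Step 2: proof of a).* If $d=5$ and $w=w_\beta$, take for $Z$ the vector of Theorem 4.1 with $a=4/3$, and apply (4.1), Lemma 4.4 and (2.4).

For a general weight, put $Z=f^{-1}(\zeta)U$, where $\zeta>0$ has a density and is independent of $U$. Then $\|e_Z\|_w=e^\zeta$. Minkowski's inequality and Lemma 4.5 give

$$
\|M_Z\|_w\le C\,\mathbb E\big[e^\zeta(1+\zeta)^{-(d-1)/4}\big]. \tag{4.3}
$$

If $d\ge6$, choose $0<\gamma<(d-5)/4$, and let $\zeta$ have a density proportional to $s^\gamma e^{-s}$. Then (4.3) is finite, and $\mathbb P(e^\zeta>u)\ge c(\log u)^\gamma/u$. Lemma 4.4 and (2.4) prove the assertion.

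*Step 3: proof of b).* Let $s_k=256^k$, and let $\zeta$ have a density proportional to

$$
\sum_{k\ge1}2^ke^{-s_k}\mathbf 1\{s_k<s<s_k+1\}.
$$

Since $(d-1)/4\ge1/4$, the bound (4.3) is at most $C\sum_k2^k4^{-k}<\infty$. For $n_k=\lceil2^{-k/2}e^{s_k}\rceil$ we have $n_k\mathbb P(\xi>e^{s_k})\to\infty$. With probability tending to one, therefore, $D_{n_k}\ge e^{2s_k}/n_k^2\sim2^k$. Now apply (2.4). ∎

## 5 Asymptotic normality under fixed alternatives

Put $g(x)=\int e^{t^\top x}(M(t)+m(t))\,w(t)\,dt$. In this section we assume that

$$
\mathbb E\,g(X)^2<\infty . \tag{5.1}
$$

This implies $\Delta<\infty$, because $\mathbb Eg(X)\ge\|M\|_w^2$. With $\nabla M(t)=\mathbb E[Xe^{t^\top X}]$, define

$$
\ell_x(t)=e^{t^\top x}-M(t)-t^\top x\,M(t)-\tfrac12\,t^\top(xx^\top-\mathrm I_d)\nabla M(t)
$$

and $\sigma^2=4\,\mathbb E\langle M-m,\ell_X\rangle^2$.

**Theorem 5.1.** *a) Let $w$ be any weight, and assume (5.1). Then $\sigma^2<\infty$, and*

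$$
\sqrt n\,(T_n/n-\Delta)\xrightarrow{\ \mathcal D\ }\mathrm N(0,\sigma^2)
$$

*holds if and only if*

$$
u^{4/3}\,\mathbb P(\xi>u)\to0\qquad\text{as }u\to\infty. \tag{5.2}
$$

*b) If $d=1$, then (5.1) implies (5.2) for every weight.*

*c) If $d\ge2$ and $w=w_\beta$ with $\beta>2$, then (5.1) does not imply (5.2).*

**Remark 5.2.** The split into a linear and a quadratic term used below is that of Baringhaus et al. (2017). Their route through the central limit theorem in $\mathbb H$ needs $\mathbb E\xi^2<\infty$. For $w_\beta$, this means $\mathbb E\exp(\|X\|^2/\beta)<\infty$.

If $\beta\ge3/2$, the weaker condition $\mathbb E\exp\{3\|X\|^2/(4\beta)\}<\infty$ suffices. It says that $\mathbb E\xi^{3/2}<\infty$, which gives (5.2). Moreover, $\|x+y\|^2\le\frac32\|x\|^2+3\|y\|^2$ and $\langle e_x,m\rangle=C\exp\{\|x\|^2/(4\beta-2)\}$. Hence $g(x)\le C\exp\{3\|x\|^2/(8\beta)\}$, which gives (5.1).

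**Proof of Theorem 5.1.** *Step 1: a tail bound, and proof of b).* Let $u=e^{f(R)}$. For the cells $A_i$ of Lemma 3.2, let

$$
p_i=\mathbb P(\|X\|>R,\ RX/\|X\|\in A_i).
$$

Suppose that $x,y$ lie outside $B(R)$ and that their projections $x',y'$ onto $B(R)$ lie in $A_i$. Since $x'^\top y'\ge0$, we have $\|x+y\|\ge\|x'+y'\|$, and so $\Lambda(x+y)\ge cu^2$ by (3.1). Thus $g(x)\ge cu^2p_i$.

If $J'$ of the $p_i$ are nonzero, Hölder's inequality yields

$$
u^4\,\mathbb P(\xi>u)^3\le J'^2u^4\sum_ip_i^3\le CJ'^2\,\mathbb E\big[g(X)^2\mathbf 1\{\|X\|>R\}\big].
$$

For $d=1$ we have $J'\le2$, which proves b). In general, (2.2) gives $J'\le C(1+\log u)^d$, so that $\mathbb E\xi^{5/4}<\infty$. Since $\|X\|\le C(1+\log\xi)$, we conclude that

$$
\mathbb E\big[(1+\|X\|)^4\xi\big]<\infty . \tag{5.3}
$$

*Step 2: the effect of estimation.* For $k=1,2$,

$$
\int\|t\|^{2k}e^{2t^\top x}w(t)\,dt\le C(1+\|x\|)^{2k}\|e_x\|_w^2 . \tag{5.4}
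$$

The region $\|t\|\le4(1+\|x\|)$ clearly obeys this bound. Outside it the integrand is at most $Cm^2w$, and $\|e_x\|_w\ge1$.

Taylor's formula with integral remainder, together with (5.4) and (2.2), shows that

$$
\|e_{x+h}-e_x-(t^\top h)e_x\|_w\le C\|h\|^2(1+\|x\|)^2\|e_x\|_w
$$

whenever $\|h\|(1+\|x\|)\le1$. By (2.5), this applies eventually, for all $j\le n$, to $x=X_j$ and

$$
h=Y_{n,j}-X_j=(S_n^{-1/2}-\mathrm I_d)X_j-S_n^{-1/2}\overline X_n .
$$

By (5.3), the average of the remainders is $O_{\mathbb P}(1/n)$. For the linear terms we use

$$
S_n^{-1/2}-\mathrm I_d=-\frac1{2n}\sum_{j=1}^n(X_jX_j^\top-\mathrm I_d)+O_{\mathbb P}(1/n).
$$

The random functions $t_ke^{t^\top X}$ and $t_kX^{(l)}e^{t^\top X}$, where $t_k$ and $X^{(l)}$ denote coordinates, have integrable norms by (5.3) and (5.4). Hence $\ell_x\in\mathbb H$, and the strong law of large numbers in $\mathbb H$ applies to them. Writing $M_n^\circ=n^{-1}\sum_je_{X_j}$, we obtain, in the norm of $\mathbb H$,

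$$
M_n-M=\frac1n\sum_{j=1}^n\ell_{X_j}+o_{\mathbb P}(n^{-1/2}),\qquad M_n-M_n^\circ=O_{\mathbb P}(n^{-1/2}).
$$

Since also $\|M_n^\circ-M\|_w\to0$, it follows that

$$
\sqrt n\,(T_n/n-\Delta)=L_n+Q_n+o_{\mathbb P}(1),
$$

where

$$
L_n=\frac2{\sqrt n}\sum_{j=1}^n\langle M-m,\ell_{X_j}\rangle,\qquad Q_n=\sqrt n\,\|M_n^\circ-M\|_w^2 .
$$

*Step 3: proof of a).* The summands of $L_n$ are centred, and $|\langle M-m,\ell_x\rangle|\le g(x)+C(1+\|x\|^2)$. Hence $\sigma^2<\infty$, and $L_n$ has the limit law $\mathrm N(0,\sigma^2)$.

If $L_n+Q_n$ has the same limit law, then $\mathbb E[\arctan(L_n+Q_n)-\arctan L_n]\to0$. As $Q_n\ge0$ and $L_n$ is tight, this forces $Q_n\to0$ in probability. It thus remains to prove that $Q_n\to0$ in probability if and only if (5.2) holds.

Put $b=n^{3/4}$, so that $Q_n=\|b^{-1}\sum_j(e_{X_j}-M)\|_w^2$. Under (5.2), integration of the tail shows that each of

$$
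n\,\mathbb P(\xi>b),\qquad \frac nb\,\mathbb E[\xi\mathbf 1\{\xi>b\}],\qquad\frac n{b^2}\,\mathbb E[\xi^2\mathbf 1\{\xi\le b\}]
$$

tends to zero. Truncate each $e_{X_j}$ to the event $\{\xi_j\le b\}$. The three quantities bound, in turn, the probability that the normalized sum changes, the norm of its new mean, and its new variance. Hence $Q_n\to0$ in probability.

Conversely, suppose that $Q_n\to0$ in probability. Let $\eta_j=e_{X_j}-e_{X_j^*}$, where $(X_j^*)$ is an independent copy of $(X_j)$. Lévy's inequality (Ledoux and Talagrand, 1991, Proposition 2.3) gives

$$
\mathbb P\Big(\max_{j\le n}\|\eta_j\|_w>b\Big)\le2\,\mathbb P\Big(\Big\|\sum_{j\le n}\eta_j\Big\|_w>b\Big)\to0 .
$$

Therefore $n\,\mathbb P(\xi>2b)\,\mathbb P(\xi\le b)\le n\,\mathbb P(\|\eta_1\|_w>b)\to0$, which yields (5.2).

*Step 4: proof of c).* Use (4.2) with $Z=\sqrt{2\beta\zeta}\,U$, where $\zeta$ has a density proportional to

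$$
\sum_{k\ge1}e^{-4s_k/3}\mathbf 1\{s_k<s<s_k+1\},\qquad s_k=256^k .
$$

The conditioning that precedes (4.2) affects only constants. We have $M_Z\in\mathbb H$, and (5.2) fails along $u=e^{s_k}$.

To verify (5.1), note first that $g(x)\le C\|e_x\|_w$. As $\beta>2$, the normal component of (4.2) contributes a finite amount to $\mathbb Eg(X)^2$. For the other component, use $g(x)\le2\langle e_x,m\rangle+\langle e_x,M_Z\rangle$. Here

$$
\mathbb E\langle e_Z,m\rangle^2=C\,\mathbb Ee^{2\beta\zeta/(2\beta-1)}<\infty,
$$

because $2\beta/(2\beta-1)<4/3$.

Now let $x$ belong to the $k$th shell $\{s_k<\psi<s_k+1\}$. Points $y$ of earlier shells satisfy $\|y\|\le\|x\|/10$. These shells therefore contribute at most $Ce^{0.605s_k}$ to $\langle e_x,M_Z\rangle=\mathbb E\Lambda(x+Z)$.

For a shell with index $l\ge k$, spherical symmetry allows us to replace $e_x$ by $\mathbb Ee_{\|x\|U}$. By the Cauchy–Schwarz inequality and Lemma 4.5, its contribution is at most $Ce^{s_k-s_l/3}s_k^{-1/2}$. Altogether $\langle e_x,M_Z\rangle\le Ce^{2s_k/3}s_k^{-1/2}$, and so

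$$
\mathbb E\langle e_Z,M_Z\rangle^2\le C\sum_ks_k^{-1}<\infty .\qquad∎
$$

## 6 Residuals of GARCH models

Now let $X_j=\Sigma_j^{1/2}(\theta_0)\varepsilon_j$, $j\in\mathbb Z$, be strictly stationary. Here $\Sigma_j(\theta)=\Sigma(\theta;X_{j-1},X_{j-2},\ldots)$, and the innovations $\varepsilon_j$ are i.i.d., standardized and absolutely continuous. Let $\widetilde\Sigma_j$ be the version of $\Sigma_j$ computed from initial values. The statistic $T_n^G$ is obtained from $T_n$ by replacing $Y_{n,j}$ with the residual $\widetilde\varepsilon_j=\widetilde\Sigma_j^{-1/2}(\widehat\theta_n)X_j$.

We make the following assumptions.

- **(G.1)** $\sqrt n(\widehat\theta_n-\theta_0)=O_{\mathbb P}(1)$.
- **(G.2)** For some $\varrho\in(0,1)$, uniformly in $\theta$, we have $\|\widetilde\Sigma_j^{-1/2}(\theta)\|\le C$ and $\|\Sigma_j^{1/2}(\theta)-\widetilde\Sigma_j^{1/2}(\theta)\|\le C\varrho^j$.
- **(G.3)** $\Sigma_j^{1/2}$ is continuously differentiable on a ball around $\theta_0$. Put $A_{jk}=\Sigma_j^{-1/2}\,\partial\Sigma_j^{1/2}/\partial\theta_k$, and let $K_j$ be the supremum of $\sum_k\|A_{jk}(\theta)\|$ over that ball. Then $\mathbb EK_1^q<\infty$ for some $q>2$.

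These are parts of conditions (A.1)–(A.6) of Henze and Jiménez-Gamero (2019), with the moment bound imposed on each partial derivative. Their Theorem 5.4 is the analogue of (1.1) in this setting. Below, $\Delta$ and $D_n$ are computed from the innovations.

**Theorem 6.1.** *Assume (G.1)–(G.3) and $\Delta<\infty$. For every weight,*

$$
T_n^G/n=\Delta+(1+o_{\mathbb P}(1))D_n+o_{\mathbb P}(1).
$$

*Consequently:*

*a) If $d=1$, then $T_n^G/n\to\Delta$ in probability.*

*b) In the cases of Theorem 3.1 b), $T_n^G/n\to\Delta$ in probability along a subsequence.*

*c) If the innovations have a distribution constructed in Theorem 4.1 b) or Theorem 4.3 a), then $T_n^G/n\to\infty$ in probability. For the distribution of Theorem 4.3 b), this holds along a subsequence.*

**Proof.** The vector $\varepsilon_j(\theta)=\Sigma_j^{-1/2}(\theta)X_j$ satisfies $\partial\varepsilon_j(\theta)/\partial\theta_k=-A_{jk}(\theta)\varepsilon_j(\theta)$. By stationarity, $\max_{j\le n}K_j=O_{\mathbb P}(n^{1/q})$. Gronwall's inequality on the segment from $\theta_0$ to $\widehat\theta_n$ gives

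$$
\|\varepsilon_j(\widehat\theta_n)-\varepsilon_j\|\le r_n\|\varepsilon_j\|,\qquad j\le n,
$$

with $r_n=O_{\mathbb P}(n^{1/q-1/2})$. Moreover, with all matrices evaluated at $\widehat\theta_n$,

$$
\widetilde\varepsilon_j-\varepsilon_j(\widehat\theta_n)=\widetilde\Sigma_j^{-1/2}\big(\Sigma_j^{1/2}-\widetilde\Sigma_j^{1/2}\big)\varepsilon_j(\widehat\theta_n).
$$

With probability tending to one, we thus have $\|\widetilde\varepsilon_j-\varepsilon_j\|\le C(r_n+\varrho^j)\|\varepsilon_j\|$ for all $j\le n$.

For $j\le\log n$, both $\varepsilon_j$ and $\widetilde\varepsilon_j$ are uniformly $O_{\mathbb P}(\log\log n)$. Replace these residuals by the innovations. By (2.2), this changes the empirical moment generating function in $\mathbb H$ by at most

$$
n^{-1}(\log n)\exp\{O_{\mathbb P}((\log\log n)^2)\}=o_{\mathbb P}(1).
$$

The modified residuals satisfy (2.5) in probability, with $\varepsilon_j$ in place of $X_j$. The proof of (2.4) used no other property of the $Y_{n,j}$, so the expansion holds for the modified statistic. Undoing the modification adds a term $o_{\mathbb P}(1)(1+D_n)$.

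Assertions a)–c) follow from the bounds on $D_n$ obtained in Sections 2–4. ∎

## 7 Conclusions

For Gaussian weights, the lower bound (1.1) is an equality for all distributions exactly when $d\le4$. Changing the spherically symmetric weight can gain one dimension and no more.

The threshold comes from a comparison of two powers of $\log u$. If $\Delta<\infty$, then $\mathbb E\min(\xi,u)=o((\log u)^{d/4})$ for Gaussian weights. The largest observations can affect $T_n/n$ at all large sample sizes only if this expectation grows at least like $\log u$. The two requirements are compatible only for $d>4$.

The examples do not affect the consistency of the test, since they only enlarge the statistic. They limit the use of $T_n/n$ as an estimator of the distance from normality. Theorem 2.1 gives the exact conditions for that use, and under (5.1), Theorem 5.1 gives the exact condition for the usual normal approximation.

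## References

Baringhaus, L., Ebner, B. and Henze, N. (2017). The limit distribution of weighted $L^2$-goodness-of-fit statistics under fixed alternatives, with applications. *Ann. Inst. Statist. Math.* 69, 969–995.

Baringhaus, L. and Henze, N. (1988). A consistent test for multivariate normality based on the empirical characteristic function. *Metrika* 35, 339–348.

Bronshtein, E. M. and Ivanov, L. D. (1975). The approximation of convex sets by polyhedra. *Siberian Math. J.* 16, 852–853.

Dudley, R. M. (1974). Metric entropy of some classes of sets with differentiable boundaries. *J. Approx. Theory* 10, 227–236.

Ebner, B., Edelmann, D., Henze, N., Ouimet, F. and Richards, D. (2026). Spectral analysis of Gaussian integral operators arising in BHEP tests. arXiv:2609.28464.

Ebner, B. and Henze, N. (2020). Tests for multivariate normality – a critical review with emphasis on weighted $L^2$-statistics. *TEST* 29, 845–892. arXiv:2004.07332.

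Giné, E. and Zinn, J. (1992). Marcinkiewicz type laws of large numbers and convergence of moments for $U$-statistics. In *Probability in Banach Spaces 8*, Birkhäuser, 273–291.

Gürtler, N. (2000). *Asymptotische Untersuchungen zur Klasse der BHEP-Tests auf multivariate Normalverteilung mit festem und variablem Glättungsparameter.* Doctoral dissertation, Universität Karlsruhe.

Henze, N. and Jiménez-Gamero, M. D. (2019). A new class of tests for multinormality with i.i.d. and GARCH data based on the empirical moment generating function. *TEST* 28, 499–521. Theorem numbers refer to arXiv:1711.07199.

Henze, N., Jiménez-Gamero, M. D. and Meintanis, S. G. (2019). Characterizations of multinormality and corresponding tests of fit, including for GARCH models. *Econometric Theory* 35, 510–546.

Henze, N. and Koch, S. (2020). On a test of normality based on the empirical moment generating function. *Statist. Papers* 61, 17–29.

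Henze, N. and Visagie, J. (2020). Testing for normality in any dimension based on a partial differential equation involving the moment generating function. *Ann. Inst. Statist. Math.* 72, 1109–1136.

Hoeffding, W. (1961). The strong law of large numbers for $U$-statistics. Institute of Statistics Mimeo Series 302, University of North Carolina.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces.* Springer.

Zghoul, A. A. (2010). A goodness of fit test for normality based on the empirical moment generating function. *Comm. Statist. Simulation Comput.* 39, 1292–1304.
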